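# On the Principle of Fermat-Lagrange for Multiple Integrals with Analytic Differential Constraints of Full Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a multiple integral under a real analytic system of partial differential equations, of any order and in any number of variables, whose principal symbol has full row rank in at least one direction at each point. We prove a tangent space theorem for such systems. If the linearization at *one* smooth solution has local right inverses which are differential operators, then every compactly supported smooth solution of the linearized system is the velocity of a smooth curve of compactly supported exact variations. In contrast with the theorems of Nash and Gromov, no right inverse is assumed at neighbouring solutions, and none need exist there.

It follows that every analytic local minimum satisfies the multiplier rule of Lagrange near each point of a dense open set. The same holds for every $C^\infty$ local minimum, except that an abnormal multiplier may then be only a formal power series. If the right inverses exist everywhere, we also obtain a smooth-convex principle and a necessary and sufficient condition for local minimality in the $C^\infty$ topology with quadratic growth.

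**Key Words.** Principle of Lagrange, multiple integrals, nonholonomic constraints, tangent space, Nash-Moser iteration, characteristic variety, smooth-convex problems.

## 1 Introduction

Lagrange applied his multipliers to multiple integrals with differential side conditions as freely as to functions of finitely many variables. For one independent variable the method was justified by Mayer, Kneser and Hilbert, under the condition that the constraints have full rank with respect to the highest derivatives (see [Bl]). For several independent variables it has remained largely heuristic (see [G-H], chapter 2).

Brinkhuis [B] presents the principle as the statement that a minimum remains a minimum after linearization. He names the search for necessary and sufficient conditions in multidimensional variational problems as an open problem. His main tool is the tangent space theorem: if the derivative of a strictly differentiable map between Banach spaces is surjective at one zero, then its kernel is the tangent space to the zero set there.

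This tool is what is missing in several variables. A variation must solve a nonlinear system, which may be neither elliptic nor hyperbolic, and must agree with the given solution near the boundary. The natural form of surjectivity is the existence of a right inverse which is a differential operator. Such an inverse loses derivatives. The implicit function theorems which allow for this loss require an inverse on a whole neighbourhood, and in general this requirement cannot be dropped ([L-Z], [Ha]). But the absence of abnormal multipliers gives information at the given solution only, and this information is not stable under perturbation (remark 2.3).

The closest earlier work known to us is the following.

- Coral [Co] and Graves [Gra] proved multiplier rules for special classes of double integrals.
- Gromov ([Gro], section 2.3), extending the work of Nash, constructs variations if there is a differential right inverse on an open set of jets.
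- Citti, Giovannardi and Ritoré [C-G-R] construct variations of submanifolds of fixed degree if the linearized constraints can be solved algebraically for some of the unknowns. They point out that the regularity criterion of Hsu [Hs] for curves seems to lack a counterpart in higher dimensions.
- Isett, Mao, Oh and Tao [I-M-O-T] construct right inverses modulo finite rank, without loss of derivatives, if the symbol has full rank at *all* nonzero complex covectors.
- Chrastinová and Tryhuk [C-T] derive multipliers for general compatible systems from a notion of stationarity which is formulated without recourse to existence theorems. Our concern is the preceding step, from minimality to stationarity.

We show that the tangent space theorem holds with its hypothesis at a single solution. We assume that the constraints are analytic and that at each point their symbol has full row rank at *some* covector. The solution need only be $C^\infty$, and no genericity is assumed.

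Under the same two assumptions on the constraints we deduce the multiplier rule, locally on a dense open set, for all analytic minima. For $C^\infty$ minima there is one reservation: where the formal abnormal multipliers form an infinite dimensional space, we do not prove that one of them comes from a function. Where differential right inverses exist, we also characterize local minima with quadratic growth and extend the smooth-convex principle of [B].

The proof has an algebraic half and an analytic half. The algebraic half shows that invertibility at one solution forces invertibility at all nearby jets of solutions outside a set of arbitrarily high codimension. The given solution may lie entirely inside this exceptional set. The analytic half constructs an approximate solution which moves away from the exceptional set at a polynomial rate, and then corrects it.

Several ideas are borrowed. Passing to a nearby generic trajectory with a better linearization is the idea of Coron's return method [Cor] and of [S]. Step 1 below is an algebraic form of a known property of noncharacteristic restrictions of $D$-modules (compare [K]). The correction is a Nash-Moser iteration with approximate inverses in the sense of Zehnder [Z].

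## 2 Statement of the results

Let $\Omega\subseteq\mathbb R^n$ be open. Let $\Phi=(\Phi_1,\dots,\Phi_p)$ and $f$ be $C^\infty$ functions on an open set of $k$-jets of maps $u:\Omega\to\mathbb R^m$. We write $\Phi(u)$ for the function $x\mapsto\Phi(x,(\partial^\alpha u(x))_{|\alpha|\le k})$, and we use the same notation for other functions of jets. The jet coordinate corresponding to $\partial^\alpha u_j$ is denoted by $u_{j,\alpha}$.

Let $\hat u$ be a $C^\infty$ solution of $\Phi(\hat u)=0$. We put
$$M=\{w\in C_c^\infty(\Omega,\mathbb R^m)\mid \Phi(\hat u+w)=0\},\qquad J(w)=\int_\Omega\big(f(\hat u+w)-f(\hat u)\big)\,dx .$$
We call $\hat u$ a *local minimum* if for each compact $K\subset\Omega$ there are $q\in\mathbb N$ and $\delta>0$ such that $J(w)\ge0$ for all $w\in M$ with support in $K$ and $\|w\|_{C^q}<\delta$. Every smooth weak or strong local minimum in the classical sense has this property.

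Let $L_u$ be the linearization of $\Phi$ at $u$, let $L=L_{\hat u}$, and let $L^*$ be the formal adjoint of $L$. We write $\operatorname{Ker}L$ for the kernel of $L$ in $C_c^\infty(\Omega,\mathbb R^m)$. Let $E$ be the Euler-Lagrange expression of $f$ along $\hat u$, so that $J'(0)v=\int E\cdot v\,dx$.

A *multiplier* on an open subset of $\Omega$ is a nonzero pair, consisting of a number $\lambda_0\ge0$ and a smooth function $\lambda$ with values in $\mathbb R^p$, such that
$$\lambda_0E+L^*\lambda=0 .$$
These are the Euler-Lagrange equations of $\lambda_0f+\lambda\cdot\Phi$. A *formal abnormal multiplier* at a point is a nonzero formal power series at that point which solves $L^*\lambda=0$.

**Assumptions 2.1.**

(i) $\Phi$ is real analytic.

(ii) *Rank condition.* There are integers $a_1,\dots,a_p,b_1,\dots,b_m$ such that $\Phi_i$ involves $u_{j,\alpha}$ only for $|\alpha|\le a_i+b_j$, and such that for each $x\in\Omega$ the matrix
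$$\Sigma_{ij}(x,\xi)=\sum_{|\alpha|=a_i+b_j}\frac{\partial\Phi_i}{\partial u_{j,\alpha}}(\hat u)(x)\,\xi^\alpha$$
has rank $p$ for at least one $\xi\in\mathbb R^n$.

(iii) *Normality.* Each point of $\Omega$ has a neighbourhood on which $LR=I$ for some linear differential operator $R$ with smooth coefficients.

For $n=1$, $a_i=1$, $b_j=0$, condition (ii) is the classical rank condition. It holds for every system which is solved, in the manner of Cauchy and Kovalevskaya, for $p$ of the unknowns. The weights, which are those of Douglis and Nirenberg, allow constraints of different orders.

**Theorem 2.2.** *Principle of Fermat-Lagrange (geometrical formulation). Make assumptions (2.1)(i)–(iii). Let $v\in\operatorname{Ker}L$ and let $O\subseteq\Omega$ be an open neighbourhood of its support. Then there is a family $w_\tau\in M$, defined for small $|\tau|$, smooth in $(x,\tau)$ and supported in a fixed compact subset of $O$, such that*
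$$w_0=0,\qquad \partial_\tau w_\tau|_{\tau=0}=v .$$
*Thus the tangent space to $M$ at $0$ is $\operatorname{Ker}L$. In particular, if $\hat u$ is a local minimum, then $J'(0)$ vanishes on $\operatorname{Ker}L$.*

**Remark 2.3.** Normality is not an open condition. Take $n=m=2$ and
$$\Phi(u)=\partial_2u_1-u_2-u_1\partial_1u_2 .$$
At $\hat u=0$ all of (2.1) holds, with $Rg=(0,-g)$. At the constant solution $u=(c,0)$, $c\ne0$, the function $e^{x_1/c}$ solves $L_u^*\lambda=0$. So $L_u$ has no differential right inverse on any open set.

In the next result normality is not assumed.

**Theorem 2.4.** *Principle of Fermat-Lagrange (analytical formulation). Make assumptions (2.1)(i) and (ii), and let $\hat u$ be a local minimum. Then there are disjoint open sets $\Omega_1$ and $\Omega_0$, independent of $f$ and with dense union in $\Omega$, such that the following holds.*

*(a) On $\Omega_1$ there is exactly one smooth $\lambda$ with $E+L^*\lambda=0$.*

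*(b) At each point of $\Omega_0$ there is a formal abnormal multiplier. If $\hat u$ is analytic, or if the formal abnormal multipliers at this point span a finite dimensional space, then there is a multiplier $(0,\lambda)$ on a neighbourhood of the point.*

*In particular, an analytic local minimum has a multiplier near each point of a dense open subset of $\Omega$.*

**Remark 2.5.** An exceptional set cannot be avoided. Take $\Phi(u)=\partial_2u_1-x_1u_2$, $f=u_2$ and $\hat u=0$ on $\mathbb R^2$. Integration of the constraint in $x_2$ shows that $J=0$ on $M$. A multiplier must satisfy $x_1\lambda=\lambda_0$, so there is none near a point with $x_1=0$.

For a multiplier $(1,\lambda)$ on $\Omega$ we define the second variation
$$H(v)=\frac12\int_\Omega\frac{\partial^2}{\partial\tau^2}\Big|_{\tau=0}(f+\lambda\cdot\Phi)(\hat u+\tau v)\,dx .$$
Fix a real number $s$. We say that $\hat u$ is a local minimum *with quadratic growth* if, in the definition of a local minimum, $J(w)\ge0$ can be replaced by $J(w)\ge\gamma\|w\|_{H^s}^2$. Here $\gamma>0$ may depend on $K$, and $H^s$ is the Sobolev space.

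**Proposition 2.6.** *Make assumptions (2.1)(i)–(iii). If $\hat u$ is a local minimum, then there is a unique multiplier $(1,\lambda)$ on $\Omega$, and $H\ge0$ on $\operatorname{Ker}L$.*

*Moreover $\hat u$ is a local minimum with quadratic growth if and only if such a multiplier exists and for each compact $K\subset\Omega$ there is $\gamma>0$ with $H(v)\ge\gamma\|v\|_{H^s}^2$ for all $v\in\operatorname{Ker}L$ supported in $K$.*

Finally we add a convex variable and finitely many integral constraints. Let $W$ be a set. For $\omega\in W$ and $0\le i\le r$ let $J_i(\cdot,\omega)$ be a constant plus a functional of the same form as $J$, with a smooth integrand defined on the domain of $\Phi$. Let $E_i(\omega)$ be its Euler-Lagrange expression along $\hat u$.

**Corollary 2.7.** *Make assumptions (2.1)(i)–(iii). Suppose that for each $w\in M$ the set*
$$\{(J_0(w,\omega)+t,\,J_1(w,\omega),\dots,J_r(w,\omega))\mid\omega\in W,\ t\ge0\}$$
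*is convex. Suppose that $(0,\hat\omega)$ minimizes $J_0$, locally in $w$ and globally in $\omega$, under the constraints $w\in M$ and $J_1=\dots=J_r=0$. Then there are a nonzero $\eta\in\mathbb R^{r+1}$ with $\eta_0\ge0$ and a smooth function $\lambda$ on $\Omega$ such that*

*(a) $\sum_i\eta_iE_i(\hat\omega)+L^*\lambda=0$;*

*(b) $\hat\omega$ minimizes $\sum_i\eta_iJ_i(0,\omega)$ over $W$.*

## 3 Proof of the results

We first collect the known results which we need. For a commutative ring $S$ with commuting derivations $\partial_1,\dots,\partial_n$ we let $D=S[\partial_1,\dots,\partial_n]$ be the ring of differential operators. It is filtered by order, and its graded ring $S[\xi]$ carries the Poisson bracket.

**Theorem 3.1.**

*(a) (Gabber [Ga].) Let $S$ be a Noetherian $\mathbb Q$-algebra. Let a right $D$-module with generators $e_1,\dots,e_p$ be filtered by $F_j=\sum_ie_iD_{\le j+a_i}$, and let $G$ be the associated graded module. Then the radical of the annihilator of $G$ in $S[\xi]$ is closed under the Poisson bracket.*

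*(b) ([M], theorem 23.1.) A local homomorphism between regular local rings of the same dimension is faithfully flat if the image of the first maximal ideal generates the second.*

*(c) ([B-M], theorems 0.1 and 6.4.) Let $V$ be the zero set of a real analytic function $g$. Then $V$ is the image of an analytic manifold of dimension $\dim V$ under a proper analytic map. If $V\neq\emptyset$, then on each compact set $|g|\ge c\operatorname{dist}(\cdot,V)^A$ for suitable $c,A>0$.*

*(d) (Janet and Riquier; see [J] and [R], chapter VIII.) Consider a linear system $P\lambda=0$ whose coefficients lie in a field of smooth germs at $x_0$ which is closed under differentiation. There is a reduced passive orthonomic system $P'$ with $P'=XP$ and $P=X'P'$, where $X$ and $X'$ are differential operators over this field. At each point near $x_0$ the formal solutions correspond bijectively to arbitrary values of the parametric derivatives. If there are no parametric derivatives, then $P'=I$. If there are finitely many, then each formal solution comes from a smooth one, by the theorem of Frobenius. If the coefficients are analytic, then each formal solution with finitely many nonzero parametric values converges.*

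In (a), each minimal prime $\mathfrak P$ of $G$ is closed under the bracket as well. To see this, choose $g\notin\mathfrak P$ in all other minimal primes and use $\{ga,gb\}\equiv g^2\{a,b\}$ modulo $\mathfrak P$ for $a,b\in\mathfrak P$. By (c), a compact subset of $V$ can be covered by $O(\delta^{-\dim V})$ balls of radius $\delta$.

**Proof of theorem 2.2.** Choose $\rho\in C_c^\infty(O)$ with $\rho\ge0$ and with $\rho>0$ on the support of $v$. Let $K$ be the support of $\rho$. Let $\chi=e^{-1/\rho}$, extended by zero.

Composing local right inverses on the right with a partition of unity, we get a differential operator $R$ with $LR=I$ near $K$. We put
$$\Pi=I-RL,\qquad Q(w)=\Phi(\hat u+w)-Lw,\qquad e=k+\operatorname{ord}R .$$
Then $L\Pi=0$, the operator $\Pi$ fixes every solution of the linearized system, and $Q$ vanishes to second order in the jet of $w$. The proof consists of four steps.

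**Step 1.** *In the situation of theorem 3.1(a) let $S$ be local. Let $\sigma$ be an element of its maximal ideal with $\partial_n\sigma=1$ and $\partial_i\sigma=0$ for $i<n$. Suppose that $G$ is annihilated by a homogeneous polynomial of some degree $b$ in which $\xi_n^b$ has coefficient $1$. If the module $N=\bigcup F_j$ satisfies $N=N\sigma$, then $N=0$.*

*Proof of step 1.* Suppose $N\ne0$. No minimal prime of $G$ contains $\sigma$. Indeed, such a prime would be stable under $\{\sigma,\cdot\}=\pm\partial/\partial\xi_n$. As it contains a polynomial which is monic in $\xi_n$, it would contain $1$.

The module $G$ is finitely generated over $S[\xi_1,\dots,\xi_{n-1}]$. Therefore, with $D'=S[\partial_1,\dots,\partial_{n-1}]$, there are finitely many $g_i\in F_{d_i}$ such that $F_j=\sum_ig_iD'_{\le j-d_i}$ for all $j$. Each $g_i$ lies in $N\sigma$, and $\sigma$ commutes with $D'$. So there is an integer $c\geq1$ with
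$$F_j\subseteq F_{j+c}\,\sigma\quad\text{for all }j.\tag{1}$$

From now on we regard the $F_j$ only as $S$-modules. By Nakayama's lemma $G/\sigma G\ne0$. We localize $S$ at a minimal prime of the $S$-support of $G/\sigma G$. This preserves (1) and the statement about minimal primes, and it gives the homogeneous components of $G/\sigma G$ finite length. Let $\delta\ge0$ be the Krull dimension of $G/\sigma G$.

For a module $X$ let $X[\sigma]$ be the kernel of multiplication by $\sigma$, and put
$$\operatorname{ind}X=\operatorname{length}(X/\sigma X)-\operatorname{length}X[\sigma].$$
This index is additive in exact sequences. The support of $G[\sigma]$ lies in that of $G/\sigma G$. So, by the theory of Hilbert polynomials, $\operatorname{length}G_j[\sigma]=O(j^{\delta-1})$.

Take a finite filtration of $G$ whose factors are shifted modules $S[\xi]/\mathfrak P$ with $\mathfrak P$ a graded prime. A factor with $\sigma\in\mathfrak P$ has index zero in each degree. For a factor with $\sigma\notin\mathfrak P$ the index is the shifted Hilbert function of $S[\xi]/(\mathfrak P,\sigma)$. All minimal primes of $G$ occur, all of them are of the second kind, and for one of them this quotient has dimension $\delta$. Hence, for some $\gamma>0$ and all large $j$,
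$$\operatorname{length}(F_j/F_j\sigma)\ge\operatorname{ind}F_j=\sum_{i\le j}\operatorname{ind}G_i\ge\gamma j^\delta .$$
On the other hand, by (1), multiplication by $\sigma$ maps $(F_{j+c}/F_j)[\sigma]$ onto $F_j/F_j\sigma$. So
$$\operatorname{length}(F_j/F_j\sigma)\le\sum_{j<i\le j+c}\operatorname{length}G_i[\sigma]=O(j^{\delta-1}).$$
This is a contradiction. □

To state step 2 we need coordinates on the jets of solutions. Fix a point of $K$ and take it as the origin. After a linear change of $x$ we may assume that $\Sigma(0,\xi)$ has rank $p$ at $\xi=(0,\dots,0,1)$.

Consider the germs, at the infinite jet of $\hat u$ at $0$, of analytic functions of $x$ and of finitely many $u_{j,\alpha}$. Let $\mathcal A$ be the quotient of this ring by the ideal generated by all total derivatives $\partial^\beta\Phi_i$. The total derivatives act on $\mathcal A$.

Give $u_{j,\alpha}$ the weight $|\alpha|-b_j$ and give $\partial^\beta\Phi_i$ the weight $a_i+|\beta|$. An equation involves only variables of at most its own weight. The equations of a given weight have independent gradients with respect to the variables of that weight. Indeed, a linear relation would give polynomials $c_i(\xi)$, not all zero, with $\sum_ic_i(\xi)\Sigma_{ij}(0,\xi)=0$ for all $j$.

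So we can solve the equations, weight by weight, for some of the variables. Let $z_1,z_2,\dots$ be the remaining variables, each diminished by its value at the jet of $\hat u$ at $0$. Then
$$\mathcal A=\bigcup_l\mathcal A_l,\qquad\mathcal A_l=\mathbb R\{x,z_1,\dots,z_l\},$$
a union of rings of convergent power series. (The sequence of the $z_i$ may be finite; then $l$ ranges over a finite set.)

Let $Z_i$ be the operator $w\mapsto\partial^\alpha w_j$ corresponding to $z_i$. Solving the linearized equations in the same way, we find formal solutions $\phi$ of $L\phi=0$ with arbitrary values $Z_i\phi(0)$. As $\Pi$ fixes these solutions, for each $l$
$$\text{the map }\ \phi\mapsto\big(Z_i\Pi\phi\,(0)\big)_{i\le l}\ \text{ is onto }\mathbb R^l.\tag{2}$$
This map depends only on a finite jet of $\phi$, and (2) remains true at all points near $0$.

Let $\mathbf L$ be the linearization of $\Phi$, viewed as a matrix of differential operators over $\mathcal A$. Let $\mathfrak a$ be the set of all $\Delta\in\mathcal A$ such that $\mathbf LY=\Delta I$ for some matrix $Y$ of differential operators over $\mathcal A$. Multiplication on the right shows that $\mathfrak a$ is an ideal.

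**Step 2.** *For some $l$ the ideal $\mathfrak a_l=\mathfrak a\cap\mathcal A_l$ is the unit ideal or has height at least $2n+2$.*

*Proof of step 2.* The main point is the following.

**Claim:** for no $l$ is $\mathfrak a$ contained in the ideal $(x,z_1,\dots,z_l)\mathcal A$.

*Proof of the claim.* We construct a formal family of solutions which agree with $\hat u$ to high order on a noncharacteristic hyperplane close to the origin, and which are otherwise generic.

Let $\nu$ bound the orders of $Z_1\Pi,\dots,Z_l\Pi$. Take indeterminates $t$, $\tau$ and $\psi_{j\alpha}$, with $1\le j\le m$ and $\alpha\in\mathbb N^n$. Let $\psi'$ be the collection of the $\psi_{j\alpha}$ with $|\alpha|\le\nu$, and let $\Bbbk$ be the field generated over $\mathbb R$ by all other $\psi_{j\alpha}$. Put
$$S=\Bbbk[[x,t,\tau,\psi']],\qquad\partial_i=\partial/\partial x_i,\qquad\sigma=t+x_n,\qquad\psi=\Big(\sum_\alpha\psi_{j\alpha}x^\alpha\Big)_j\in S^m .$$
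We replace $\hat u$, $R$, $\Pi$ and $Q$ by their Taylor series. The map
$$w\mapsto\tau\,\Pi(\sigma^{3e+1}\psi)-RQ(w)$$
sends $\tau\sigma^{2e+1}S^m$ into itself and is a $\tau$-adic contraction. Its fixed point $w$ satisfies $Lw=-Q(w)$, that is, $\Phi(\hat u+w)=0$. So substitution of $\hat u+w$ defines a homomorphism $\pi:\mathcal A\to S$ which commutes with the $\partial_i$.

*The operator $\pi(\mathbf L)$ has a right inverse over $S$.* Let $N=D^p/\pi(\mathbf L)D^m$, filtered as in theorem 3.1(a). The leading parts of the columns of $\pi(\mathbf L)$ are relations in $G$. By Cramer's rule $G$ is annihilated by the $p\times p$ minors of the symbol. These are homogeneous, and by the rank condition one of them takes a unit value at $(0,\dots,0,1)$.

Write $\pi(\mathbf L)=L+B$. The coefficients of $B$ are divisible by $\sigma^{e+1}$, and $BR$ has order at most $e$. Let us say that an operator has degree at least $i$ if, for each $\alpha$, its coefficient of $\partial^\alpha$ is divisible by $\sigma^{\max(0,|\alpha|+i)}$. These lower bounds add under composition, an operator of degree at least $1$ lies in $D\sigma$, and $BR$ has degree at least $1$.

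Since $\pi(\mathbf L)R=I+BR$, each column $X\in D^p$ has the same class in $N$ as $(-BR)^jX$, for every $j$. Taking $j$ large gives $N=N\sigma$. By step 1, $N=0$. So $\pi(\mathbf L)Y=I$ for some $Y=\sum_\alpha\partial^\alpha Y_\alpha$, where the finitely many $Y_\alpha$ are matrices over $S$.

With all coefficients written on the right, this identity is a finite system of linear algebraic equations for the entries of the $Y_\alpha$. The system is the image under $\pi$ of a system over $\mathcal A_{l'}$, for some $l'\ge l$. Let $\mathfrak q=(x,z_1,\dots,z_l)\mathcal A_{l'}$.

*The system is solvable over the localization of $\mathcal A_{l'}$ at $\mathfrak q$.* Let $S_0$ be the localization of $S$ at the prime $(x,\tau,\psi')$, with maximal ideal $\mathfrak m_0$. In $S_0$ the element $\sigma$ is a unit. We have
$$\pi(z_i)=\hat z_i(x)+\tau\zeta_i,\qquad\hat z_i(0)=0,\qquad\zeta_i\equiv Z_i\Pi(\sigma^{3e+1}\psi)\pmod\tau ,$$
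with $\hat z_i\in\mathbb R[[x]]$. By the choice of $\nu$, the elements $\zeta_1,\dots,\zeta_l$ lie in $\mathfrak m_0$.

All derivations $\partial/\partial\psi_{j\alpha}$ act on $S_0$. By (2), and since $\sigma$ is a unit, the matrix $(\partial\zeta_i/\partial\psi_{j\alpha})_{i\le l'}$ has rank $l'$ modulo $\mathfrak m_0$. So there are derivations $\delta_1,\dots,\delta_{l'}$ of $S_0$ which annihilate $\mathbb R[[x]]$ and $\tau$ and for which $(\delta_i\zeta_j)_{i,j\le l'}$ is the identity matrix.

Applying $\delta_1,\dots,\delta_l$ we see that $x_1,\dots,x_n,\tau,\zeta_1,\dots,\zeta_l$ are linearly independent in $\mathfrak m_0/\mathfrak m_0^2$. Hence $\mathfrak r=(x,\zeta_1,\dots,\zeta_l)$ is a prime of $S_0$ which does not contain $\tau$. The localization $S_1$ of $S_0$ at $\mathfrak r$ is regular of dimension $n+l$, and its maximal ideal is generated by $\pi(\mathfrak q)$.

For $l<i\le l'$ the derivation $\tau^{-1}\delta_i$ preserves this maximal ideal, and it induces $\partial/\partial z_i$ on $\mathcal A_{l'}$. So the inverse image of the maximal ideal in $\mathcal A_{l'}$ is a proper ideal which contains $\mathfrak q$ and is stable under these partial derivatives. It equals $\mathfrak q$, because every nonzero series in $z_{l+1},\dots,z_{l'}$ has a partial derivative of some order which is a unit.

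By theorem 3.1(b), $S_1$ is faithfully flat over $(\mathcal A_{l'})_{\mathfrak q}$. Our linear system is solvable over $S_1$, so it is solvable over $(\mathcal A_{l'})_{\mathfrak q}$. Clearing denominators on the right gives an element of $\mathfrak a_{l'}$ outside $\mathfrak q$. This proves the claim. □

Suppose now that step 2 is false. If $\mathfrak p$ is a prime of $\mathcal A_l$, then $\mathfrak p\mathcal A_{l+1}$ is a prime of the same height: it consists of the series in $z_{l+1}$ with all coefficients in $\mathfrak p$. So the heights of the $\mathfrak a_l$ are nondecreasing, and they are eventually equal to a constant $c$.

From then on, each prime of height $c$ over $\mathfrak a_{l+1}$ is extended from a prime of height $c$ over $\mathfrak a_l$. These sets of primes are finite and nonempty. Hence some prime $\mathfrak p$ of some $\mathcal A_l$ satisfies $\mathfrak a\subseteq\mathfrak p\mathcal A$. This contradicts the claim. □

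We now make the result of step 2 global. Let $g(x,z_1,\dots,z_l)$ be the sum of the squares of a set of generators of $\mathfrak a_l$, with $g=1$ if $\mathfrak a_l$ is the unit ideal. Then $g\in\mathfrak a$. Near the origin its zero set $V$ is empty or has dimension at most $l-n-2$.

The identity $\mathbf LY=gI$ lifts to an identity between analytic functions of jets, with a remainder in the ideal of the $\partial^\beta\Phi_i$. It is valid for $x$ in a small closed ball about the origin and for all jets close to those of $\hat u$. We take the ball so small that (2) holds on it.

Cover $K$ by the interiors of finitely many such balls. Multiply the identities on the right by a subordinate partition of unity and add them. We get, for $x$ near $K$ and for all $u$ whose jets of a certain finite order are close to those of $\hat u$,
$$L_uY_u=\Delta(u)\,I+T_u .\tag{3}$$
Here $\Delta$ is at each $x\in K$ a convex combination of the local functions $g$. The coefficients of the differential operator $Y_u$ are smooth functions of a finite jet of $u$. Those of $T_u$ are linear combinations of finitely many $\partial^\beta\Phi_i(u)$, with such functions as coefficients.

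In what follows $\tau$ is a real variable and $\varepsilon=\tau\chi(x)$.

**Step 3.** *There are $\tau_1\in(0,1)$, an integer $A\geq1$ and a smooth function $\tilde w(x,\tau)$, vanishing for $x\notin K$, with $\tilde w=\tau v+O(\tau^2)$, such that $U=\hat u+\tilde w$ has the following properties for $|\tau|\le\tau_1$:*

*(α) for each integer $a\geq1$, $\Phi(U)$ is $\varepsilon^a$ times a smooth function;*

*(β) $\Delta(U)\ge\varepsilon^{2A}$ on $K$.*

*Proof of step 3.* Let $\nu$ bound the orders of all operators $Z_i\Pi$ which occur for our finitely many balls. Let $\psi$ range over the polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most $\nu$.

Let $\mathcal C$ be the ring of smooth functions of $(x,\tau,\psi)$. For an integer $a\ge1$ let $\mathcal I_a$ be the intersection of the ideals $\tau^a\chi^b\mathcal C$ over all real $b$ with $0<b<a$. As $\chi^b\rho^{-j}$ is smooth for all $b>0$ and all $j$, the ideal $\mathcal I_a$ is stable under differentiation in $x$ and in $\psi$. Moreover
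$$\mathcal I_a\mathcal I_{a'}\subseteq\mathcal I_{a+a'},\qquad\mathcal I_{a+1}\subseteq\varepsilon^a\mathcal C\subseteq\mathcal I_a .$$

We cut off $Q$ outside a neighbourhood of the zero jet, so that it is defined for all jets; for small $\tau$ this will have no effect. Define
$$y_0=0,\qquad y_{i+1}=\tau v+\Pi(\varepsilon^2\psi)-RQ(y_i).$$
Then $y_i\in\mathcal I_1$, and by induction $y_{i+1}-y_i\in\mathcal I_{i+1}$. Also
$$Ly_i+Q(y_i)=Q(y_i)-Q(y_{i-1})\in\mathcal I_{i+1}\qquad(i\ge1).$$

Write $y_{i+1}-y_i=\varepsilon^ic_i$ with $c_i$ smooth. By Borel's lemma there is a smooth function of $(x,\tau,\psi)$ and one further variable whose Taylor coefficients in that variable are $y_3,0,0,c_3,c_4,\dots$. Substituting $\varepsilon$ for that variable gives $\tilde w$ with $\tilde w-y_i\in\mathcal I_i$ for all $i\ge3$. So $\tilde w=\tau v+O(\tau^2)$, and (α) holds for small $\tau$ and all $\psi$ in the unit ball. It remains to choose $\psi$.

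Fix one of the balls covering $K$, with its $l$, $g$ and $V$; we may assume $V\ne\emptyset$. For $x$ in the ball let $z(x,\tau,\psi)\in\mathbb R^l$ be the value of $(z_1,\dots,z_l)$ at the jet of $U$ at $x$. The derivative of $\tilde w$ with respect to $\psi$ in a direction $\phi$ equals $\Pi(\varepsilon^2\phi)$ modulo $\mathcal I_3$. So
$$\partial_\psi z=\Lambda+O(|\varepsilon|^{8/3}),\qquad\Lambda\phi=\big(Z_i\Pi(\varepsilon^2\phi)(x)\big)_{i\le l}.$$

Let $\varepsilon\ne0$ at $(x,\tau)$. The $x$-derivatives of $\varepsilon^{-2}$ of order at most $\nu$ are $O(|\varepsilon|^{-7/3})$. By (2), $\Lambda$ therefore has a right inverse of norm $O(|\varepsilon|^{-7/3})$. For small $\tau$ it follows that, on each slice of the unit ball parallel to $(\ker\Lambda)^\perp$, the map $\psi\mapsto z$ multiplies distances by at least $|\varepsilon|^3$. By Fubini's theorem, for every Borel set $X\subseteq\mathbb R^l$,
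$$\operatorname{vol}\{\psi\mid|\psi|\le1,\ z(x,\tau,\psi)\in X\}\le C|\varepsilon|^{-3l}\operatorname{vol}X.\tag{4}$$

Put $\delta_j=2^{-j(3l+1)}$. Call $\psi$ *bad at level $j$* if $\operatorname{dist}((x,z),V)<\delta_j$ for some $(x,\tau)$ with $x$ in the ball, $|\tau|\le\tau_1$ and $2^{-j-1}<|\varepsilon|\le2^{-j}$. This set of pairs $(x,\tau)$ contains a $\delta_j$-net with $O(\delta_j^{-n-1})$ points.

The function $z$ is Lipschitz in $(x,\tau)$, uniformly for $|\psi|\le1$. So for a bad $\psi$ the distance to $V$ is $O(\delta_j)$ at some point of the net. By theorem 3.1(c) and the bound $\dim V\le l-n-2$, this confines $z$ to a set of volume $O(\delta_j^{n+2})$. By (4), the $\psi$ which are bad at level $j$ have volume
$$O\big(\delta_j^{-n-1}\,2^{3lj}\,\delta_j^{n+2}\big)=O(2^{-j}).$$

Only levels with $2^{-j-1}<\tau_1$ occur. Summing over these levels and over the balls gives a volume $O(\tau_1)$. For small $\tau_1$ we can therefore fix a $\psi$ which is never bad. Then $\operatorname{dist}((x,z),V)\ge|\varepsilon|^{3l+1}$ on each ball. The inequality in theorem 3.1(c) gives (β) for large $A$. □

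**Step 4.** *For small $|\tau|$ there is a smooth function $w(x,\tau)$, vanishing to infinite order where $\varepsilon=0$, with $\Phi(U+w)=0$.*

*Proof of step 4.* To avoid a boundary in $\tau$ we substitute $\tau=\tau_0\sin t$, where $0<\tau_0\le\tau_1$, and work on $\mathbb R^{n+1}$ with coordinates $(x,t)$. All constants below are independent of $\tau_0$.

Put $\mu=\varepsilon^{2A}$. Then $0\le\mu\le1$, and all derivatives of $\mu$ are bounded. Let $\|w\|_j$ be the least number such that
$$|\partial^\alpha w|\le\|w\|_j\,\mu^{\,j-|\alpha|}\quad\text{on }\mathbb R^{n+1}\text{ for all }|\alpha|\le j .$$
These norms increase with $j$. We work in the Fréchet space of smooth functions for which all of them are finite. By (α), $\|\Phi(U)\|_j\le C_j$ for all $j$, and $\|\Phi(U)\|_0\to0$ as $\tau_0\to0$.

*Smoothing.* Let $\kappa$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $\varphi$ be a function whose Fourier transform lies in $C_c^\infty$, is real and even, and equals $1$ near $0$. Let $\varphi_\theta=\theta^{n+1}\varphi(\theta\,\cdot)$. For $\theta\ge1$ put
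$$\Gamma_\theta w=\kappa(\theta\mu)\,(\varphi_\theta*w).$$
For $j\le j'$ we have
$$\|\Gamma_\theta w\|_{j'}\le C\theta^{j'-j}\|w\|_j,\qquad\|w-\Gamma_\theta w\|_j\le C\theta^{j-j'}\|w\|_{j'} .\tag{5}$$

Indeed, the usual estimates for convolution bound $|\partial^\alpha(w-\varphi_\theta*w)|$ for $|\alpha|\le j$, and $|\partial^\alpha(\varphi_\theta*w)|$ for $|\alpha|\ge j$, by $C\theta^{|\alpha|-j}\|w\|_j$. Furthermore $|\partial^\alpha\kappa(\theta\mu)|\le C\mu^{-|\alpha|}$. We have $\theta^{-1}\le\mu$ on the support of $\kappa(\theta\mu)$, and $\mu\le2\theta^{-1}$ on the support of $1-\kappa(\theta\mu)$. Now (5) follows from the rule of Leibniz. Optimizing over $\theta$ in (5) gives
$$\|w\|_j\le C\|w\|_0^{1-j/j'}\|w\|_{j'}^{j/j'} .\tag{6}$$

*Estimates.* Let $k'$ bound the orders of all operators and jets in (3), and let $d=2k'+1$. If $\|w\|_d\le c$ with $c$ small, then the $k'$-jet of $w$ is $O(c\mu)$. By (β) we then have $\Delta(U+w)\ge\mu/2$, and we can define
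$$P_wg=Y_{U+w}\big(g/\Delta(U+w)\big),$$
extended by zero where $\mu=0$. For such $w$,
$$\|\Phi(U+w)\|_j\le C_j(1+\|w\|_{j+d}),\qquad\|P_wg\|_j\le C_j\big(\|g\|_{j+d}+\|w\|_{j+d}\|g\|_d\big).\tag{7}$$

To see this, consider about each point $y$ with $\mu(y)>0$ the ball whose radius is a small fixed multiple of $\mu(y)$. On this ball $\mu$ is comparable to $\mu(y)$. Rescale it to the unit ball. Then $\|w\|_j$ is equivalent to the supremum over $y$ of $\mu(y)^{-j}$ times the $C^j$ norm of the rescaled function.

Let $\eta$ be the $k'$-jet of $w$ divided by $\mu$. Both $\mu/\Delta(U+w)$ and the coefficients of $Y_{U+w}$ and $L_{U+w}$ have the form $F(\cdot,\eta)$, where all derivatives of $F$ are bounded after rescaling, uniformly in $y$. On the unit ball we have Moser's inequality (see [Ha], part II, section 2.2)
$$\|F(\cdot,\eta)g\|_{C^j}\le C_j(\|g\|_{C^j}+\|\eta\|_{C^j}\|g\|_{C^0}).$$
Multiplying by $\mu(y)^{-j}$ and taking suprema gives the same inequality for the norms $\|\cdot\|_j$. Differentiation and division by $\mu$ each cost one unit of $j$. This proves (7).

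Let $g=\Phi(U+w)$ and $h=P_wg$. By (3), $L_{U+w}h-g=T_{U+w}(g/\Delta(U+w))$, and this is bounded by $C\|g\|_d^2$. So Taylor's formula gives, whenever also $\|w-h'\|_d\le c$,
$$\|\Phi(U+w-h')\|_0\le C\big(\|g\|_d^2+\|h-h'\|_d+\|h'\|_d^2\big).\tag{8}$$

*Iteration.* Let $\theta_0\ge2$, $\theta_{i+1}=\theta_i^{3/2}$ and $w_0=0$, and put
$$g_i=\Phi(U+w_i),\qquad h_i=P_{w_i}g_i,\qquad w_{i+1}=w_i-\Gamma_{\theta_i}h_i .$$
We show by induction that
$$\|w_i\|_{2d}\le c,\qquad\|g_i\|_0\le\theta_i^{-1},\tag{9}$$
provided $\theta_0$ is large and $\tau_0$ is so small that (9) holds for $i=0$. The constants below do not depend on $i$ or $\theta_0$.

Assume (9) up to the index $i$. By (7), $\|h_i\|_j\le C_j(1+\|w_i\|_{j+2d})$. So, by (5),
$$1+\|w_{i+1}\|_{j+2d}\le C_j\theta_i^{2d}\,(1+\|w_i\|_{j+2d}),$$
and the same holds for the earlier indices. Since $\theta_0\cdots\theta_{i-1}\le\theta_i^2$ and $C_j^{\,i}\le C_j'\theta_i$, we get
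$$\|g_i\|_j+\|h_i\|_j\le C_j\theta_i^{5d}\quad\text{for all }j.$$

The exponent does not depend on $j$. Therefore (6), with $j'$ large, and (9) give $\|g_i\|_j\le C_j\theta_i^{-9/10}$ for all $j$. Then $\|h_i\|_0\le C\theta_i^{-9/10}$ by (7), and (6) gives in the same way
$$\|h_i\|_j\le C_j\theta_i^{-4/5}\quad\text{for all }j.\tag{10}$$

By (5) and (10), $\|w_{i+1}\|_{2d}\le C\sum_{i'\le i}\theta_{i'}^{-4/5}\le c$ if $\theta_0$ is large. Also $\|h_i-\Gamma_{\theta_i}h_i\|_d\le C\theta_i^{-9/5}$. So (8) gives
$$\|g_{i+1}\|_0\le C\theta_i^{-8/5}\le\theta_{i+1}^{-1}$$
if $\theta_0$ is large. This proves (9).

By (5) and (10) the $w_i$ converge in every norm $\|\cdot\|_j$, and by (9) the limit $w$ satisfies $\Phi(U+w)=0$. Near $t=0$ we return to the variable $\tau$. □

The family $w_\tau=\tilde w(\cdot,\tau)+w(\cdot,\tau)$ has all the required properties. Conversely, differentiation of the constraint shows that the velocity at $0$ of any smooth curve in $M$ through $0$, with supports in a fixed compact set, lies in $\operatorname{Ker}L$. If $\hat u$ is a local minimum, then $\tau\mapsto J(w_\tau)$ has a local minimum at $0$, so $J'(0)v=0$. This completes the proof of theorem 2.2. □

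**Proof of proposition 2.6.** Let $\hat u$ be a local minimum, and let $R$ be a right inverse of $L$ on an open set. For each $\phi$ with compact support in this set we have $\Pi\phi\in\operatorname{Ker}L$. By theorem 2.2, $\int E\cdot\Pi\phi\,dx=0$. Hence $\Pi^*E=0$, that is,
$$E+L^*\lambda=0\quad\text{with }\lambda=-R^*E .$$
As $R^*L^*=I$, the function $\lambda$ is unique. So the local multipliers define one multiplier on $\Omega$.

Now let any multiplier $(1,\lambda)$ be given, and fix a compact set $K\subset\Omega$. Choose $R$ near $K$ and an integer $e\ge\max(s,k+\operatorname{ord}R)$. On $M$ we may replace $f$ by $f+\lambda\cdot\Phi$, whose first variation at $\hat u$ vanishes. So for small $w\in M$ supported in $K$,
$$J(w)=H(w)+O(\|w\|_{C^e}^3).\tag{11}$$
Apply (11) to the curves of theorem 2.2, divide by $\tau^2$ and let $\tau\to0$. For all $v$ supported in a given compact set, the curves can be taken with supports in one compact neighbourhood of that set. This proves the necessity of the conditions on $H$.

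For sufficiency, let $w\in M$ be small and supported in $K$, and put $v=\Pi w=w+RQ(w)$. Then $v\in\operatorname{Ker}L$ is supported in $K$, and $\|v-w\|_{C^e}\le C\|w\|_{C^{2e}}^2$. By (11),
$$J(w)\ge\gamma\|w\|_{H^s}^2-C\|w\|_{C^{2e}}^3 .$$
By Sobolev embedding and interpolation, $\|w\|_{C^{2e}}^3\le C\|w\|_{H^s}^2\|w\|_{C^q}$ for large $q$. So $J(w)\ge\frac12\gamma\|w\|_{H^s}^2$ if $\|w\|_{C^q}$ is small. □

**Proof of theorem 2.4.** The coefficients of $L$ and their derivatives generate a countable ring of functions over $\mathbb Q$. By Baire's theorem, the points $x_0$ which lie on the boundary of none of their zero sets are dense in $\Omega$. At such a point the germ of each function in the ring is zero or invertible. So these germs generate a field of smooth germs which is closed under differentiation.

We apply theorem 3.1(d) to $P=L^*$. This gives an open neighbourhood of $x_0$ of one of two kinds. If there are no parametric derivatives, then $XL^*=I$, so $R=X^*$ is a right inverse of $L$ on the neighbourhood. Let $\Omega_1$ be the union of the neighbourhoods of this kind. Proposition 2.6, applied on $\Omega_1$, gives (a).

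Let $\Omega_0$ be the union of the remaining neighbourhoods. On each of them there is a parametric derivative, and theorem 3.1(d) gives (b). The sets $\Omega_0$ and $\Omega_1$ are disjoint, because $XL^*=I$ excludes formal abnormal multipliers. Their union is dense, and their construction does not involve $f$. □

**Proof of corollary 2.7.** Let $X\subseteq\mathbb R^{r+1}$ be the image of $\operatorname{Ker}L$ under the map
$$v\mapsto\Big(\int E_i(\hat\omega)\cdot v\,dx\Big)_{0\le i\le r}.$$
Choose a relatively compact open set $O\subset\Omega$ such that the $v$ supported in $O$ already give all of $X$, and choose $R$ on $O$. These $v$ are exactly the functions $\Pi\phi$ with $\phi\in C_c^\infty(O,\mathbb R^m)$. So $X$ is spanned by the vectors
$$\big((\Pi^*E_i(\hat\omega))_j(x)\big)_{0\le i\le r},\qquad x\in O,\quad 1\le j\le m .$$

Choose a basis of $X$ among these vectors. By continuity we may take the corresponding points $x$ to be distinct. Concentrating $\phi$ near these points, we obtain $v_1,\dots,v_d\in\operatorname{Ker}L$ with disjoint supports whose images span $X$.

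By theorem 2.2 these are the velocities of smooth curves in $M$ with disjoint supports. The sum of the curves is a smooth family $w(\tau_1,\dots,\tau_d)$ in $M$. Restricted to this family, the problem has finitely many constraints, it is continuously differentiable in $\tau\in\mathbb R^d$ for each $\omega$, and it satisfies the stated convexity assumption for each $\tau$.

For such a problem the smooth-convex principle ([I-T], chapter 1; [B], corollary 2.5) gives a nonzero $\eta$ with $\eta_0\ge0$ such that $\sum_i\eta_iJ_i$ is stationary in $\tau$ and minimal in $\omega$ at $(0,\hat\omega)$. The second property is (b). The first says that $\eta$ annihilates $X$, so $\sum_i\eta_iE_i(\hat\omega)$ annihilates $\operatorname{Ker}L$. Now (a) follows as in the first paragraph of the proof of proposition 2.6. □
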